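\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\widehat{\mathbb{E}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Eq}{\mathcal{E}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\RB}{\mathrm{RB}}
\newcommand{\dist}{\operatorname{dist}}

\title{Sim and Real: A Simpler Proof of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent can train on a simulator and a real system together by keeping one replay buffer for each. The main result of Di~Castro Shashua, Di~Castro and Mannor is that a linear actor-critic of this kind converges almost surely. We give an elementary proof. One conditioning argument removes the buffers and the Markov noise at once, and convergence then follows from deterministic one-step inequalities. The proof uses no ODE method, Poisson equation, or stochastic approximation theorem. The printed statements need corrections, as three counterexamples show. We prove the critic theorem, with its limit corrected, under the original assumptions. We prove the actor theorem with a corrected limit set and explicit additional hypotheses, and without assuming that the critic is bounded.
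\end{abstract}

\section{Introduction}

In reinforcement learning, simulated experience is cheap but inaccurate, and real experience is accurate but scarce. Di~Castro Shashua, Di~Castro and Mannor \cite{simreal} combine the two by giving every environment its own replay buffer (RB), and by choosing separately how often each buffer is filled and how often it is sampled. Their main result is the convergence of the resulting linear actor-critic. It has a critic part and an actor part, their Theorems 2 and 3.

Their argument makes the joint contents of all buffers into a Markov chain, and then appeals to stability and convergence theorems of the ordinary differential equation (ODE) method. Most of the work is inside those theorems. This raises a question: \textit{how much of that theory does the algorithm need?}

It needs none of it. Fix a lag $L$ and predict the current batch from the history $L$ iterations ago. If $L$ is large, the buffers have probably been overwritten and the environments have mixed, so the prediction is nearly stationary. The prediction errors form $L+1$ interleaved martingale difference sequences, so their step-size weighted sum converges. Adding the tail of this sum to the iterate cancels the noise. What remains is a contraction for the critic and a descent inequality for the actor.

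The contributions of this paper are:
\begin{enumerate}
\item A proof of the critic theorem from two facts of probability: $L^2$-bounded martingales converge, and finite irreducible aperiodic chains approach stationarity. Boundedness and convergence come from the same inequality.
\item A proof of the actor theorem from the same two facts. It includes the boundedness and tracking of the critic while the policy moves.
\item Counterexamples showing that the printed critic limit, the printed actor limit set, and the step-size assumption for the actor each need correction. Section \ref{sec:compare} lists the differences from \cite{simreal}.
\end{enumerate}

\section{Related Work}

\textbf{Replay buffer analysis:} The proofs in \cite{simreal} and its single-buffer sequel \cite{rb} follow Bhatnagar et al.\ \cite{nac} and use the Borkar--Meyn theorem \cite{bm}. That theorem concerns martingale difference noise. A batch is not conditionally stationary given the past, so this route also needs an averaging argument. Finite-time results for replay appear in \cite{limlee,nakul}.

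\textbf{Stochastic approximation with Markov noise:} Mahadevan et al.\ \cite{mahadevan} prove two time-scale stability for a fixed driving chain, through rescaled trajectories and limiting ODEs. The simplest recent almost sure proofs we know for temporal difference (TD) learning avoid ODEs. Zhang \cite{zhang} uses a skeleton of time blocks and the Robbins--Siegmund theorem. Liu, Xie and Zhang \cite{pm} use a Poisson equation and an almost-supermartingale, and also obtain rates. Both state their Markovian results for a fixed chain and power-law step sizes. To apply them here, one would first have to analyze the chain of buffer contents. Our proof omits that step and these tools, and its critic part allows irregular step sizes.

\textbf{Sources of the technique:} The ingredients are known. Conditioning on a lagged past is used for mixingales \cite{mcleish} and in finite-time TD analysis \cite{brs}, and freezing the policy over the lag is used in \cite{zou,wu}. Absorbing a noise tail into the state is the perturbation device of \cite{ky}. Pathwise results close to Lemma \ref{lem:linear} go back to \cite{wz,kouritzin}. Negative definiteness of the TD matrix is from \cite{tvr}. The envelope in Lemma \ref{lem:descent} is a perturbed form of the Lyapunov function of Davis and Drusvyatskiy \cite{dd}, and noncritical values serve as barriers as in \cite{benaim}. Conclusions like that of Lemma \ref{lem:descent} were obtained through continuous-time dynamics in \cite{td,bolte}. What we add is the short assembly, the buffer identity in Lemma \ref{lem:stable}, and the counterexamples.

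\section{Setup}

There are $K$ Markov decision processes with common finite state and action spaces, a common reward $r(s,a)$, and kernels $P_k(s'|s,a)$. A policy $\pi_\theta$, $\theta\in\Theta$, induces a transition matrix $P_{\theta,k}$ in environment $k$.

\begin{assumption}\label{a:basic}
$\Theta$ is compact, $|r|\le1$, and each $\pi_\theta(a|s)$ is a $C^1$ function of $\theta$.
\end{assumption}
\begin{assumption}\label{a:ergodic}
Every $P_{\theta,k}$ is irreducible and aperiodic.
\end{assumption}

Let $\mu_{\theta,k}$ be the stationary distribution and $\eta_{\theta,k}$ the average reward in environment $k$. By Cramer's rule, both are $C^1$ in $\theta$. Given a probability vector $\beta$, write $\E_\theta$ for expectation over a transition $\OO=(s,a,s')$ drawn by
\[
k\sim\beta,\qquad s\sim\mu_{\theta,k},\qquad a\sim\pi_\theta(\cdot|s),\qquad s'\sim P_k(\cdot|s,a).
\]
Under $\E_\theta$, the states $s$ and $s'$ have the same law. The objective is $\bar\eta_\theta\triangleq\E_\theta r=\sum_k\beta_k\eta_{\theta,k}$.

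The critic uses features $\phi(s)\in\mathbb R^d$, which form the rows of a matrix $\Phi$. We abbreviate $\phi=\phi(s)$, $\phi'=\phi(s')$ and $\psi_\theta=\nabla_\theta\log\pi_\theta(a|s)$.

\begin{assumption}\label{a:features}
$\Phi$ has full column rank, and its range does not contain the all-ones vector $\mathbf 1$.
\end{assumption}

\section{Mixing Sim and Real Algorithm}

Algorithm \ref{alg} is the algorithm of \cite{simreal}. The buffer $\RB(k)$ holds the last $N$ transitions of environment $k$, and $\Gamma$ projects onto $\Theta$. We keep the printed sign of the actor step, which descends $\bar\eta$. For ascent, replace $\bar\eta$ by $-\bar\eta$ in the actor analysis.

\begin{algorithm}[ht]
\caption{Linear actor-critic with $K$ replay buffers \cite{simreal}}\label{alg}
\begin{algorithmic}[1]
\FOR{$\tau=0,1,\ldots$}
\STATE Draw $i\sim q$, advance environment $i$ one step under $\pi_{\theta_\tau}$, and push the transition into $\RB(i)$.
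\STATE Draw $j\sim\beta$ and a uniform batch from $\RB(j)$. Let $\Eh_\tau$ denote the average over this batch.
\STATE $\delta_\tau(\OO)=r-\eta_\tau+(\phi'-\phi)^\top v_\tau$
\STATE $\eta_{\tau+1}=\eta_\tau+\alpha^\eta_\tau\,\Eh_\tau[r-\eta_\tau]$
\STATE $v_{\tau+1}=v_\tau+\alpha^v_\tau\,\Eh_\tau[\delta_\tau\phi]$
\STATE $\theta_{\tau+1}=\Gamma\big(\theta_\tau-\alpha^\theta_\tau\,\Eh_\tau[\delta_\tau\psi_{\theta_\tau}]\big)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The indices $i,j$ and the batch positions are fresh independent draws. The batch has any fixed size, with or without replacement. A buffer that is sampled must receive data, so $q_k>0$ whenever $\beta_k>0$, and sums over $k$ run over these buffers only. They are all full after an almost surely finite time. If no batch can be formed before then, we set $\Eh_\tau=0$. A \emph{fixed policy} means that the actor step is omitted.

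\begin{assumption}\label{a:steps}
Each of the three deterministic, nonnegative step-size sequences satisfies $\sum_\tau\alpha_\tau=\infty$ and $\sum_\tau\alpha_\tau^2<\infty$. Moreover, $\alpha^\theta_\tau=o(\alpha^v_\tau)$.
\end{assumption}

Assumptions \ref{a:basic}--\ref{a:steps} are Assumptions 1--6 of \cite{simreal}, regrouped.

\section{Convergence Analysis with Linear Approximation}

We first state the averaging lemma and the two convergence theorems, which keep their numbers from \cite{simreal}. We then compare them with the printed versions.

\subsection{Asymptotic Convergence of Algorithm \ref{alg}}\label{sec:main}

The next assumption is used only when the actor runs.

\begin{assumption}\label{a:actor}
(a) $\Theta$ is convex, $\Gamma$ is the Euclidean projection, and $\pi_\theta(a|s)>0$ on $\Theta$.
(b) $\alpha^\theta_\tau=o(\alpha^\eta_\tau)$.
(c) $\sum_\tau|\alpha^v_{\tau+1}-\alpha^v_\tau|<\infty$, as holds for any nonincreasing sequence.
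\end{assumption}

\begin{lemma}[Batches are nearly stationary]\label{lem:avg}
Let Assumptions \ref{a:basic}--\ref{a:steps} hold. Suppose that the policy is fixed, or that Assumption \ref{a:actor}(a) holds and $(\eta_\tau,v_\tau)$ is almost surely bounded. Let $G_\theta(\OO)$ be vector or matrix valued and continuous in $\theta$, let $(\alpha_\tau)$ be deterministic and square summable, and let $\gamma>0$. Then, almost surely,
\[
\Eh_\tau G_{\theta_\tau}=\E_{\theta_\tau}G_{\theta_\tau}+u_\tau+e_\tau,
\]
where $(u_\tau)$ is bounded, $\sum_\tau\alpha_\tau u_\tau$ converges, and $\limsup_\tau\|e_\tau\|\le\gamma$.
\end{lemma}

The proof is in Appendix \ref{app:avg}. With $S_{\theta,k}\triangleq\operatorname{diag}(\mu_{\theta,k})$ and $r_\theta(s)\triangleq\sum_a\pi_\theta(a|s)r(s,a)$, define
\begin{equation}\label{eq:Ab}
A_\theta\triangleq\sum_k\beta_kS_{\theta,k}(P_{\theta,k}-I),\qquad
b_\theta\triangleq\sum_k\beta_kS_{\theta,k}(r_\theta-\bar\eta_\theta\mathbf 1).
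\end{equation}

\begin{theorem}[Convergence of the critic]\label{thm:critic}
Under Assumptions \ref{a:basic}--\ref{a:steps}, the equation $\Phi^\top A_\theta\Phi v+\Phi^\top b_\theta=0$ has a unique solution $v^\theta$. For any fixed policy $\pi_\theta$, almost surely $\eta_\tau\to\bar\eta_\theta$ and $v_\tau\to v^\theta$.
\end{theorem}

The proof is in Appendix \ref{app:critic}. For the actor, define the bias as in \cite{simreal}:
\begin{align*}
\xi^\theta&\triangleq\sum_k\beta_k\sum_s\mu_{\theta,k}(s)\big(\phi(s)^\top\nabla_\theta v^\theta-\nabla_\theta\bar V^\theta_k(s)\big),\\
\bar V_k^\theta(s)&\triangleq\sum_a\pi_\theta(a|s)\Big(r(s,a)-\eta_{\theta,k}+\sum_{s'}P_k(s'|s,a)\phi(s')^\top v^\theta\Big).
\end{align*}
Write $f(\theta)=\bar\eta_\theta$. The equilibria of the projected gradient flow of $f$ form the compact set
\[
\Eq\triangleq\{\theta\in\Theta:\Gamma(\theta-\nabla f(\theta))=\theta\}.
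\]
Let $\Z$ consist of $\Eq$ and of any $\theta\in\Theta$ for which $f(\theta)$ lies in a nondegenerate interval contained in $f(\Eq)$. The second clause only accommodates pathological $C^1$ objectives. We have $\Z=\Eq$ if $\Eq$ is countable. The same holds if the policy is $C^\infty$ and $\Theta$ is a polytope, by Sard's theorem on each face. Let $\Z^\epsilon$ be the $\epsilon$-neighborhood of $\Z$.

\begin{theorem}[Convergence of the actor]\label{thm:actor}
Under Assumptions \ref{a:basic}--\ref{a:actor}, almost surely $\eta_\tau-\bar\eta_{\theta_\tau}\to0$ and $v_\tau-v^{\theta_\tau}\to0$. For every $\epsilon>0$ there is $\gamma>0$, depending only on $\epsilon$, $f$ and $\Theta$, such that almost surely
\[
\limsup_\tau\|\xi^{\theta_\tau}\|<\gamma\quad\Longrightarrow\quad\theta_\tau\in\Z^\epsilon\ \text{ for all large }\tau.
\]
\end{theorem}

The proof is in Appendix \ref{app:actor}. The tolerance $\gamma$ does not depend on the features, the buffer size or the step sizes.

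\subsection{Comparison with the Printed Statements}\label{sec:compare}

\textbf{The critic:} In \cite{simreal}, $b_\theta$ has $\eta_{\theta,k}$ where \eqref{eq:Ab} has $\bar\eta_\theta$. The algorithm, however, subtracts one shared reward estimate from the samples of all environments. The two formulas give the same limit exactly when $\sum_k\beta_k(\eta_{\theta,k}-\bar\eta_\theta)\Phi^\top\mu_{\theta,k}=0$, for example when $K=1$. Theorem \ref{thm:critic} therefore proves the printed critic theorem in every instance where it is true. In $\xi^\theta$ we use the true limit $v^\theta$.

\textbf{The limit set:} In \cite{simreal}, $\Z$ contains only the asymptotically stable equilibria. If all equilibria are asymptotically stable, then they are isolated and hence finite in number, and our $\Z$ is the printed one. Otherwise the printed set can be too small.

\textbf{Assumption \ref{a:actor}:} This assumption is not listed in \cite{simreal}. Part (a) makes the actor step well defined: the nearest point is unique, and every stored action has a score under the current policy. Part (b) says that both components of the critic are faster than the actor. The argument in \cite{simreal} treats them so, and \cite{nac} takes $\alpha^\eta$ proportional to $\alpha^v$. We do not prove the actor theorem without (a) and (b). Part (c) is a new restriction, and it cannot be dropped.

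\begin{proposition}\label{prop:counter}
Each of the following occurs in an instance satisfying Assumptions \ref{a:basic}--\ref{a:steps} and \ref{a:actor}(a,b).
\begin{enumerate}
\item The critic converges to $4/3$, while the printed equation has the solution $1$.
\item $\xi\equiv0$, Assumption \ref{a:actor}(c) holds, and the actor stays at an unstable equilibrium forever.
\item $\xi\equiv0$ and the only equilibrium, $1/4$, is asymptotically stable. Yet with probability at least $1/2$, the critic diverges and $\theta_\tau=3/4$ infinitely often.
\end{enumerate}
\end{proposition}

The examples are in Appendix \ref{app:counter}, and the convergence proofs do not use them. Theorem 4 of \cite{simreal}, a separate perturbation bound for two nearby environments, is not treated here.

\section{Conclusions and Future Work}

Seen from a fixed lag, a replay batch is a stationary sample, up to summable noise and an arbitrarily small error. This reduces the convergence of the mixing algorithm to two deterministic lemmas. Two questions remain. First, we do not know whether Assumption \ref{a:actor}(b) can be removed. Second, a lag that grows with time may give rates that show how $q$ and $\beta$ should be chosen.

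\appendix

\section{Proofs of the Lemma and Theorems of Section \ref{sec:main}}

Norms are Euclidean or operator norms. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $\tau\to\infty$ along a sample path.

\subsection{Proof of Lemma \ref{lem:avg}}\label{app:avg}

\begin{proof}
Let $\F_\tau$ be the history before iteration $\tau$, and fix a lag $L$. If $X_\tau$ is uniformly bounded and $\F_{\tau+1}$-measurable, then
\begin{equation}\label{eq:mart}
\sum_{\tau\ge L}\alpha_\tau\big(X_\tau-\E[X_\tau|\F_{\tau-L}]\big)\quad\text{converges almost surely.}
\end{equation}
Indeed, the terms in each residue class modulo $L+1$ are the increments of an $L^2$-bounded martingale. Put $\vartheta=\theta_{\tau-L}$, $X_\tau=\Eh_\tau G_\vartheta$ and $u_\tau=X_\tau-\E[X_\tau|\F_{\tau-L}]$. It remains to bound $e_\tau$.

\textbf{Fixed policy.} Let $\omega(n)=\max_{\theta,k,s}\|P^n_{\theta,k}(s,\cdot)-\mu_{\theta,k}\|_{\rm TV}$, with $\omega(n)=1$ for $n<0$. Each of these distances is continuous in $\theta$ and decreases to $0$, so $\omega(n)\downarrow0$ by Dini's theorem.

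Write $\E^{\rm fr}$ for expectation when the policy is frozen at $\pi_\vartheta$ during the window of iterations $\tau-L,\ldots,\tau$. In this window, environment $k$ is advanced $m_k\sim\mathrm{Bin}(L+1,q_k)$ times. Condition on $\F_{\tau-L}$, on the indices $i$ drawn in the window, and on the index $j$ and batch positions drawn at time $\tau$. Environment $j$ still evolves by $P_{\vartheta,j}$. If $m_j\ge N$, every sampled transition starts at least $m_j-N$ steps of this chain after the window opens. Hence
\begin{equation}\label{eq:mix}
\big\|\E^{\rm fr}[X_\tau|\F_{\tau-L}]-\E_\vartheta G_\vartheta\big\|\le2\max\|G\|\sum_k\beta_k\,\E\,\omega(m_k-N).
\end{equation}
The right side tends to $0$ as $L\to\infty$. Choose $L$ to make it at most $\gamma$. For a fixed policy the left side is $\|e_\tau\|$, and we are done.

\textbf{Moving policy.} Given $\F_{\tau-L}$, the number of possible outcomes of the window is bounded. The score is bounded, and each iteration multiplies $1+|\eta|+\|v\|$ by at most a constant. So, on every outcome,
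\[
\max_{\tau-L\le t\le\tau}\|\theta_t-\vartheta\|\le C_L\big(1+|\eta_{\tau-L}|+\|v_{\tau-L}\|\big)\sum_{t=\tau-L}^\tau\alpha^\theta_t=o(1).
\]
The probability of an outcome is a product in which the parameters enter only through $L+1$ factors $\pi_{\theta_t}(a|s)$. Freezing the policy therefore changes $\E[X_\tau|\F_{\tau-L}]$ by $o(1)$. By uniform continuity, replacing $\vartheta$ by $\theta_\tau$ in $\Eh_\tau G_\vartheta$ and $\E_\vartheta G_\vartheta$ also costs $o(1)$. Thus $\|e_\tau\|\le\gamma+o(1)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:critic}}\label{app:critic}

\begin{proof}
We have $\Phi^\top A_\theta\Phi=\E_\theta[\phi(\phi'-\phi)^\top]$ and $\Phi^\top b_\theta=\E_\theta[(r-\bar\eta_\theta)\phi]$. Split
\begin{equation}\label{eq:split}
\phi(\phi'-\phi)^\top=M+\Delta,\qquad\Delta\triangleq\tfrac12\big(\phi'\phi'^\top-\phi\phi^\top\big),\qquad\text{so that}\quad x^\top Mx=-\tfrac12\big((\phi'-\phi)^\top x\big)^2.
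\end{equation}
Stationarity gives $\E_\theta\Delta=0$. If $x^\top\E_\theta[M]x=0$, then $\Phi x$ is constant by irreducibility, and so $x=0$ by Assumption \ref{a:features}. By compactness there is $c\in(0,\frac12]$ with
\begin{equation}\label{eq:neg}
x^\top\Phi^\top A_\theta\Phi x=x^\top\E_\theta[M]x\le-2c\|x\|^2\qquad\text{for all }x\text{ and all }\theta\in\Theta.
\end{equation}
Thus $v^\theta$ exists, is unique, and is $C^1$ in $\theta$. The TD error $\delta^\theta\triangleq r-\bar\eta_\theta+(\phi'-\phi)^\top v^\theta$ satisfies $\E_\theta[\delta^\theta\phi]=0$.

For $\alpha=\alpha^\eta$ or $\alpha=\alpha^v$, consider a recursion
\begin{equation}\label{eq:form}
x_{\tau+1}=x_\tau+\alpha_\tau\big(\Eh_\tau[G]\,x_\tau+\Eh_\tau[g_{\theta_\tau}]+o(1)\big),
\end{equation}
where $g_\theta$ is continuous in $\theta$, $\E_\theta g_\theta=0$, and $x^\top\E_\theta[G]x\le-2c\|x\|^2$ for all $\theta$ and $x$. Apply Lemma \ref{lem:avg} to $G$ and to $g$ with tolerance $\gamma<c$. This puts \eqref{eq:form} in the form of Lemma \ref{lem:linear} below, where $H_\tau$ is $\E_{\theta_\tau}G$ plus its error term and $\limsup\|h_\tau\|\le\gamma$. So $\limsup\|x_\tau\|\le\gamma/c$. Letting $\gamma\to0$ along a sequence shows that $x_\tau\to0$ almost surely.

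The error $\eta_\tau-\bar\eta_\theta$ obeys \eqref{eq:form} with $G=-1$ and $g_\theta=r-\bar\eta_\theta$, so it tends to $0$. The error $v_\tau-v^\theta$ then obeys \eqref{eq:form} with $G=\phi(\phi'-\phi)^\top$ and $g_\theta=\delta^\theta\phi$, the $o(1)$ term being $(\bar\eta_\theta-\eta_\tau)\Eh_\tau\phi$. So it tends to $0$ as well.
\end{proof}

\subsubsection{Auxiliary Lemma for Theorem \ref{thm:critic}}

\begin{lemma}\label{lem:linear}
Let $0\le\alpha_\tau\to0$, $\sum\alpha_\tau=\infty$, and
\[
x_{\tau+1}=x_\tau+\alpha_\tau\big((H_\tau+U_\tau)x_\tau+h_\tau+u_\tau\big),
\]
with $H_\tau,U_\tau,h_\tau,u_\tau$ bounded. Suppose that $\sum\alpha_\tau U_\tau$ and $\sum\alpha_\tau u_\tau$ converge, and that for some $c>0$ we have $x^\top H_\tau x\le-c\|x\|^2$ for all $x$ and all large $\tau$. Then $\limsup\|x_\tau\|\le\limsup\|h_\tau\|/c$.
\end{lemma}

\begin{proof}
The tails $R_\tau=\sum_{t\ge\tau}\alpha_tU_t$ and $w_\tau=\sum_{t\ge\tau}\alpha_tu_t$ tend to $0$. Put $y_\tau=x_\tau+R_\tau x_\tau+w_\tau$. Then $x_\tau-y_\tau=o(1)(1+\|y_\tau\|)$ and $x_{\tau+1}-x_\tau=O(\alpha_\tau)(1+\|y_\tau\|)$. The noise terms cancel:
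\begin{align*}
y_{\tau+1}&=y_\tau+\alpha_\tau(H_\tau x_\tau+h_\tau)+R_{\tau+1}(x_{\tau+1}-x_\tau)\\
&=(I+\alpha_\tau H_\tau)y_\tau+\alpha_\tau h_\tau+o(\alpha_\tau)(1+\|y_\tau\|).
\end{align*}
Also $\|I+\alpha_\tau H_\tau\|\le1-c\alpha_\tau+O(\alpha_\tau^2)$. So there are $c_\tau\to c$ such that, for any $\ell>\limsup\|h_\tau\|/c$ and all large $\tau$,
\[
\|y_{\tau+1}\|-\ell\le(1-c_\tau\alpha_\tau)(\|y_\tau\|-\ell).
\]
Since $\sum\alpha_\tau=\infty$, we get $\limsup\|y_\tau\|\le\ell$, and then $x_\tau-y_\tau\to0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:actor}}\label{app:actor}

\begin{proof}
By Lemma \ref{lem:stable} below, $(\eta_\tau,v_\tau)$ is almost surely bounded. So Lemma \ref{lem:avg} applies, and $\theta_{\tau+1}-\theta_\tau=O(\alpha^\theta_\tau)$. The targets $\bar\eta_\theta$ and $v^\theta$ are Lipschitz on $\Theta$. Their increments are therefore $o(\alpha^\eta_\tau)$ and $o(\alpha^v_\tau)$, and fit into the $o(1)$ term of \eqref{eq:form}. With the same $G$ and $g$ as before, we obtain $\eta_\tau-\bar\eta_{\theta_\tau}\to0$ and then $v_\tau-v^{\theta_\tau}\to0$. In particular, $\delta_\tau-\delta^{\theta_\tau}\to0$.

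The product rule gives
\[
\E_\theta\big[\nabla\bar V^\theta_k(s)\big]=\E_\theta\big[(r-\eta_{\theta,k}+\phi'^\top v^\theta)\psi_\theta\big]-\nabla f(\theta)+\E_\theta\big[\phi'^\top\nabla v^\theta\big].
\]
The score has mean zero given $(k,s)$, so the first term on the right is $\E_\theta[\delta^\theta\psi_\theta]$. By stationarity, the last is $\E_\theta[\phi^\top\nabla v^\theta]$. Hence $\E_\theta[\delta^\theta\psi_\theta]=\nabla f(\theta)-\xi^\theta$.

Let $2\gamma$ be the tolerance that Lemma \ref{lem:descent} below provides for $\epsilon$. Lemma \ref{lem:avg} with $G_\theta=\delta^\theta\psi_\theta$ gives
\[
\Eh_\tau[\delta_\tau\psi_{\theta_\tau}]=\nabla f(\theta_\tau)+u_\tau+\big(e_\tau-\xi^{\theta_\tau}+o(1)\big),
\]
where $u_\tau$ is bounded, $\sum\alpha^\theta_\tau u_\tau$ converges, and $\limsup\|e_\tau\|\le\gamma$. If $\limsup\|\xi^{\theta_\tau}\|<\gamma$, then Lemma \ref{lem:descent} applies and finishes the proof.
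\end{proof}

\subsubsection{Auxiliary Lemmas for Theorem \ref{thm:actor}}

A large critic could make the policy change quickly. The first lemma therefore uses no bound on the speed of the actor.

\begin{lemma}\label{lem:stable}
Under Assumptions \ref{a:basic}--\ref{a:actor}, $(\eta_\tau,v_\tau)$ is almost surely bounded.
\end{lemma}

\begin{proof}
Once $\alpha^\eta_\tau\le1$, we have $|\eta_{\tau+1}|\le\max(|\eta_\tau|,1)$. So $\eta_\tau$ is bounded. For $v_\tau$ we treat the two parts of \eqref{eq:split} separately.

\textbf{$\Delta$ telescopes.} Just after the push of iteration $\tau$, let
\[
\Psi_\tau=\sum_k\frac{\beta_k}{Nq_k}\sum_{\OO\in\RB(k)}\tfrac12\phi\phi^\top.
\]
After a push into a full buffer, its start states are its former end states. So the push changes the inner sum by exactly $\sum_{\OO\in\RB(k)}\Delta$, whatever the policy. The next push goes to $\RB(k)$ with probability $q_k$. Once the buffers are full, $\Psi_{\tau+1}-\Psi_\tau$ and $\Eh_\tau\Delta$ thus have the same mean given the history through the push of iteration $\tau$. They differ by a bounded martingale difference. The series $\sum\alpha^v_\tau(\Psi_{\tau+1}-\Psi_\tau)$ converges by summation by parts and Assumption \ref{a:actor}(c). Hence $\sum\alpha^v_\tau\Eh_\tau\Delta$ converges almost surely.

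\textbf{$M$ contracts.} By \eqref{eq:mix} and \eqref{eq:neg}, we can fix $L$ with $x^\top\E^{\rm fr}[\Eh_\tau M|\F_{\tau-L}]x\le-c\|x\|^2$ for all $x$. Let $\pi_{\min}=\min_{\theta,s,a}\pi_\theta(a|s)>0$. Every outcome of the window has at least $\pi_{\min}^{L+1}$ times its frozen probability, and $x^\top Mx\le0$ for every transition. So $H_\tau=\E[\Eh_\tau M|\F_{\tau-L}]$ satisfies
\[
x^\top H_\tau x\le-c\,\pi_{\min}^{L+1}\|x\|^2.
\]

Put $U_\tau=\Eh_\tau\Delta+(\Eh_\tau M-H_\tau)$. By the first part and \eqref{eq:mart}, $\sum\alpha^v_\tau U_\tau$ converges. Now apply Lemma \ref{lem:linear} to $x_\tau=v_\tau$, with $h_\tau=\Eh_\tau[(r-\eta_\tau)\phi]$ and $u_\tau=0$.
\end{proof}

The second lemma is deterministic.

\begin{lemma}\label{lem:descent}
Let $f$ be $C^1$ on a neighborhood of a compact convex set $\Theta$, and define $\Eq$ and $\Z$ as in Section \ref{sec:main}. For every $\epsilon>0$ there is $\gamma\in(0,1]$ with the following property. Suppose that
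\[
\theta_{\tau+1}=\Gamma\big(\theta_\tau-\alpha_\tau(\nabla f(\theta_\tau)+u_\tau+e_\tau)\big),
\]
where $0\le\alpha_\tau\to0$, $\sum\alpha_\tau=\infty$, $u_\tau$ is bounded, $\sum\alpha_\tau u_\tau$ converges, and $\limsup\|e_\tau\|<\gamma$. Then $\dist(\theta_\tau,\Z)<\epsilon$ for all large $\tau$.
\end{lemma}

\begin{proof}
Let $B=1+\max_\Theta\|\nabla f\|$ and $p(\theta)=\theta-\Gamma(\theta-\nabla f(\theta))$. The map $p$ is continuous and vanishes exactly on $\Eq$. The projection inequality gives $\langle\nabla f,p\rangle\ge\|p\|^2$, and so $\|p\|\le B$. All estimates below are for large times.

\textbf{1. A descent inequality.} Put $w_\tau=\sum_{t\ge\tau}\alpha_tu_t$ and $Q_\tau(y)=\frac12\|\theta_\tau-y\|^2-\langle w_\tau,\theta_\tau-y\rangle$. Since $\Gamma$ is nonexpansive and $w_\tau-w_{\tau+1}=\alpha_\tau u_\tau$, we have, uniformly in $y\in\Theta$,
\begin{equation}\label{eq:Q}
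Q_{\tau+1}(y)\le Q_\tau(y)-\alpha_\tau\langle\nabla f(\theta_\tau)+e_\tau,\theta_\tau-y\rangle+o(\alpha_\tau).
\end{equation}
The remainder here is $O(\alpha_\tau^2)-\langle w_{\tau+1},\theta_{\tau+1}-\theta_\tau\rangle$.

Given $\gamma$, take $\lambda\in(0,1]$ so small that the first-order Taylor error of $f$ over distances up to $2B\lambda$ is at most $\gamma\lambda$. Let
\[
W_\tau=\min_{y\in\Theta}\big\{f(y)+Q_\tau(y)/\lambda\big\},
\]
with minimizer $y_\tau$. The expression in braces equals $f(\theta_\tau)$ at $y=\theta_\tau$. Once $\|w_\tau\|\le\lambda$, it is at least $f(\theta_\tau)-B\rho+\rho^2/(2\lambda)$ at distance $\rho$ from $\theta_\tau$. Hence
\begin{equation}\label{eq:close}
\|\theta_\tau-y_\tau\|\le2B\lambda,\qquad f(\theta_\tau)-\tfrac12B^2\lambda\le W_\tau\le f(\theta_\tau).
\end{equation}
Testing $y=\theta_\tau-\lambda p(\theta_\tau)\in\Theta$ gives
\[
f(y_\tau)\le W_\tau+o(1)\le f(\theta_\tau)-\tfrac\lambda2\|p(\theta_\tau)\|^2+\gamma\lambda+o(1).
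\]
By the Taylor bound, $\langle\nabla f(\theta_\tau),\theta_\tau-y_\tau\rangle\ge\frac\lambda2\|p(\theta_\tau)\|^2-2\gamma\lambda-o(1)$. Also $|\langle e_\tau,\theta_\tau-y_\tau\rangle|\le2B\gamma\lambda$. So \eqref{eq:Q} at $y=y_\tau$ yields
\begin{equation}\label{eq:W}
W_{\tau+1}\le W_\tau-\alpha_\tau\big(\tfrac12\|p(\theta_\tau)\|^2-5B\gamma\big).
\end{equation}

\textbf{2. Choice of constants.} Summing \eqref{eq:Q} at $y=\theta_n$ shows that, for $m>n$ and large $n$,
\begin{equation}\label{eq:T}
\|\theta_m-\theta_n\|\ge\frac\epsilon2\quad\Longrightarrow\quad\sum_{\tau=n}^{m-1}\alpha_\tau\ge T\triangleq\frac{\epsilon^2}{9(1+B\operatorname{diam}\Theta)}.
\end{equation}
Let $F=\{\theta\in\Theta:\dist(\theta,\Z)\ge\epsilon/2\}$, which we may assume is nonempty, and let $\sigma=\frac T4\min_F\|p\|^2>0$. For $\theta\in F$, the definition of $\Z$ shows that $[f(\theta)-\sigma,f(\theta)]$ is not contained in the compact set $f(\Eq)$. So $(f(\theta)-\sigma,f(\theta))$ contains a nondegenerate closed interval disjoint from $f(\Eq)$. The same interval works for nearby $\theta$, so finitely many intervals $J_i$ serve all of $F$.

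The compact set $\Lambda=F\cup\{\theta\in\Theta:f(\theta)\in\bigcup_iJ_i\}$ is disjoint from $\Eq$. Fix $\gamma\le1$ with $5B\gamma\le\frac14\min_\Lambda\|p\|^2$. Then choose $\lambda$ as in part 1, and also with $B^2\lambda<\min_i|J_i|$. By \eqref{eq:W},
\begin{equation}\label{eq:drop}
\theta_\tau\in\Lambda\quad\Longrightarrow\quad W_{\tau+1}\le W_\tau-\tfrac14\alpha_\tau\|p(\theta_\tau)\|^2.
\end{equation}

\textbf{3. Finitely many excursions.} At large times, $W$ cannot cross the midpoint of any $J_i$ upward. Its upward steps are $o(1)$ by \eqref{eq:W}, so just before such a crossing \eqref{eq:close} would put $f(\theta_\tau)$ in $J_i$, and \eqref{eq:drop} forbids the increase. Thus there are only finitely many crossings of the midpoints, in either direction.

Suppose that $\dist(\theta_n,\Z)\ge\epsilon$ for a large $n$ after the last crossing. Since $W$ is bounded, \eqref{eq:drop} forces the iterates to leave $F$, for the first time at some $m>n$. By \eqref{eq:T} and \eqref{eq:drop}, $W_m\le W_n-\sigma\le f(\theta_n)-\sigma$. So $W_m$ lies below the interval $J_i$ that serves $\theta_n$, while \eqref{eq:close} puts $W_n$ above its midpoint. This is another crossing, a contradiction.
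\end{proof}

\section{Proof of Proposition \ref{prop:counter} of Section \ref{sec:compare}}\label{app:counter}

\begin{proof}
All three examples have the states $0$ and $1$.

\textbf{1.} Take $K=2$, $\beta=q=(\frac12,\frac12)$, one action, and $r=\phi=s$. From either state, the next state is $1$ with probability $p_1=\frac14$ in the first environment and $p_2=\frac34$ in the second. Then $\eta_{\theta,k}=p_k$, $\bar\eta_\theta=\frac12$, and $\Phi^\top A_\theta\Phi=-\frac3{16}$. Formula \eqref{eq:Ab} gives $\Phi^\top b_\theta=\frac14$, so $v_\tau\to\frac43$ by Theorem \ref{thm:critic}. The printed formula gives $\sum_k\beta_kp_k(1-p_k)=\frac3{16}$, and hence the solution $1$.

\textbf{2.} Take $K=N=1$. Action $1$ flips the state and action $0$ keeps it. Let $r(s,a)=a$ and $\phi(s)=64+s$. If the flip probability does not depend on the state, then it equals $\bar\eta_\theta$, and $b_\theta$, $v^\theta$, $\bar V^\theta$ and $\xi^\theta$ all vanish. Let this probability be $\frac12-\frac14\theta^2$ on $\Theta=[-1,1]$. The asymptotically stable equilibria are $\pm1$. The score vanishes at $0$, so $\theta_0=0$ gives $\theta_\tau\equiv0$ for any step sizes.

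\textbf{3.} Keep this environment, with flip probability $\theta\in\Theta=[\frac14,\frac34]$. Then $f(\theta)=\theta$, $\xi\equiv0$ and $\Eq=\{\frac14\}$. Group the iterations into blocks of eight, numbered $n=n_0,n_0+1,\ldots$, with $n_0$ large. In block $n$ use the step sizes
\[
\begin{array}{c|ccc}
\text{iteration}&1\text{--}6&7&8\\\hline
\alpha^\eta=\alpha^v&0&1/n&n^{-2/3}\\
\alpha^\theta&0&1/(n\log n)&0
\end{array}
\]
Start from $\eta_0=0$ and $v_0=3n_0^2$. Then $\eta_\tau\in[0,1]$ at all times.

Suppose that $v\ge n^2$ when block $n$ begins. In iteration 7, a flip $0\to1$ sends $\theta$ to $\frac14$, and a flip $1\to0$ sends it to $\frac34$. Without a flip, the new $\theta$ does not depend on the state. Let $Y=s'-s$ in iteration 8. If the state before iteration 7 were uniform, the mean of $Y$ would be $\frac\theta2(\frac34-\frac14)\ge\frac1{16}$. The six idle iterations bring the law of that state within $2^{-7}$ of uniform in total variation. So, given the earlier blocks, $Y$ has mean at least $\frac3{64}$. In iteration 8, $X_n\triangleq\phi(\phi'-\phi)\ge64Y-1$ therefore has conditional mean at least $2$. Over the block, $\log v$ changes by $n^{-2/3}X_n+O(1/n)$, with an absolute implied constant.

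The martingale $\sum_nn^{-2/3}(X_n-\E[X_n|\text{earlier blocks}])$ has total variance $O(n_0^{-1/3})$. By Doob's inequality, it stays above $-1$ with probability at least $\frac12$. On this event, induction shows that at the start of every block $n$,
\[
\log v\ge\log(3n_0^2)-1+\sum_{m=n_0}^{n-1}\big(2m^{-2/3}-O(1/m)\big)\ge2\log n.
\]
So the critic diverges. A flip $1\to0$ in iteration 7 has conditional probability at least $\frac1{16}$ in every block, and thus occurs infinitely often almost surely. On the event above, each such flip sets $\theta=\frac34$.
\end{proof}

\end{document}
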